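# Sharp Rates and Eigengap Guarantees for Graph Coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering and coarsening algorithms summarize a graph by $k$ groups of vertices, in the hope that these groups can stand in for its first $k$ Laplacian eigenvectors. We determine how much this substitution loses, with two main results. First, every graph has a random partition into $k$ cells that approximates smooth signals as well as the best random $k$-dimensional subspace, up to a factor $O(\log k)$. The factor does not depend on the size of the graph, and its order is optimal. A single partition can lose a factor $k$. Second, we show that the logarithm disappears for the eigenvectors themselves, which justifies the eigengap heuristic in spectral clustering. Whenever $\lambda_{k+1}/\lambda_k$ exceeds an absolute constant, there are exactly $k$ disjoint clusters whose indicators nearly span the bottom eigenspace, each with conductance $O(\lambda_k/\sqrt{\lambda_{k+1}})$. Earlier bounds for all $k$ clusters lose polynomial factors in $k$.

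## 1 Introduction

Grouping the vertices of a weighted graph is a basic operation in machine learning. It produces the output of spectral clustering, the levels of a multilevel solver, and the pooling layers of a graph network. In each case a signal on the graph is replaced by its averages over a few cells, which are cheap to store and easy to interpret.

The natural benchmark for such a summary is spectral. Among subspaces of dimension $k$, the span of the first $k$ Laplacian eigenvectors approximates smooth signals best. Piecewise constant functions form a far more rigid family, and existing theory leaves two questions open. How close can $k$ cells come to the spectral benchmark on an arbitrary graph? And does a large ratio $\lambda_{k+1}/\lambda_k$, the usual evidence for choosing $k$ clusters [24], imply that $k$ clusters exist? Known answers treat one signal at a time, use a number of cells that grows with the graph, or require a gap that grows with $k$.

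We answer both questions by treating spectral leverage scores as a fractional clustering. A vector-valued signal that is localized on sets of small leverage must have large Dirichlet energy. It follows that, in any smooth embedding, a typical vertex lies close to half a unit of leverage. Rounding this fractional solution gives $k$ cells, and duality gives one random partition that works for all signals. The loss is $O(\log k)$, and the hypercube shows that this order cannot be improved.

For the spectral embedding itself, isotropy removes the logarithm. A separate argument then finds every one of the $k$ clusters under a constant eigengap. Neither result assumes a planted model, balanced clusters, or bounded degrees.

Sect. 2 reviews earlier work and Sect. 3 fixes notation. The coarsening theorem appears in Sect. 4 and the eigengap theorems in Sect. 5. Sect. 6 gives examples that delimit these results. We discuss limitations in Sect. 7 and conclude in Sect. 8. Proofs are in the appendices.

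## 2 Related Work

**Graph coarsening.** Loukas and Vandergheynst [17] bound the effect of one round of randomized edge contraction on the bottom eigenspace. Loukas [16] treats multilevel schemes, with guarantees expressed through the contractions that were chosen. Other methods optimize spectral or Gromov–Wasserstein distances to the original graph [3, 6]. These works do not determine the best error attainable with $k$ cells.

Two results come closer. Kwok et al. [10] approximate a single nonnegative signal by a function with $O(k)$ values, with error governed by $1/\lambda_k$. Applying this to $d$ signals at once takes $O(k)^d$ cells. Random spanning forests give a partition whose mean projection is exactly a resolvent of the Laplacian [1, 21]. They handle all signals simultaneously, but for a normalized Laplacian and fixed accuracy their expected number of cells is proportional to the number of vertices.

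**Spectral clustering.** Let $\phi_k$ be the smallest number such that $k$ disjoint sets each have conductance at most $\phi_k$. Peng, Sun and Zanetti [20] analyze spectral clustering when $\lambda_{k+1}/\phi_k$ is large. Later work weakens the required separation [8, 18], and Sinop [22] rounds a subspace that is promised to be near a partition. These hypotheses presuppose good clusters.

Deriving clusters from eigenvalues alone is the role of higher-order Cheeger inequalities [11, 15, 19]. Lee, Oveis Gharan and Trevisan [11] prove $\phi_k=O(k^2\sqrt{\lambda_k})$. They remove the dependence on $k$ when $\lambda_{(1+\delta)k}/\lambda_k\ge C_\delta\log^2k$, but then find only $(1-O(\delta))k$ sets. Kwok et al. [10] obtain $\phi_k=O(k^7\lambda_k/\sqrt{\lambda_{k+1}})$. To our knowledge, no earlier result produces all $k$ clusters from a constant ratio between consecutive eigenvalues. Appx. C summarizes the comparison.

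**Techniques.** Our rounding step adapts the filtering and nearest-neighbor arguments developed for $k$-median [2, 13]. Isotropy of the spectral embedding is used in a similar way in [11, 15], and our lower bound by eigenvalues is a form of the PCA bound for $k$-means [4, 26]. Improving a sparse cut by smoothing and thresholding appears in Kun's work on property (T) [9]. Kitaev [7] alternates enlargement and error reduction to obtain dimension-free structure for almost idempotent channels. Our proof of Thm. 5.2 has the same outline.

## 3 Background

Let $V$ be a set of $n$ vertices with masses $\mu_v$ and edge weights $w_{uv}$. Functions on $V$ carry the inner product $\langle f,g\rangle=\sum_v\mu_vf_vg_v$. The Laplacian and its energy are

$$(Lf)_u=\frac1{\mu_u}\sum_vw_{uv}(f_u-f_v),\qquad \mathcal E(f)=\langle f,Lf\rangle=\sum_{\{u,v\}}w_{uv}|f_u-f_v|^2 .$$

Taking $\mu\equiv1$ gives the combinatorial Laplacian, and taking $\mu_u=\sum_vw_{uv}$ gives the normalized one. Operators act coordinatewise on signals $X:V\to\mathbb R^d$, and $\|X\|^2=\sum_v\mu_v|X_v|^2$.

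**Spectral embeddings.** Write $0=\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $L$ and $\psi_1,\dots,\psi_n$ for orthonormal eigenvectors. Let $\Pi$ project onto the first $k$ of them. Then

$$\|f-\Pi f\|^2\le \mathcal E(f)/\lambda_{k+1},\tag{1}$$

and no subspace of dimension $k$ has a smaller constant. The spectral embedding is $\Psi_v=(\psi_1(v),\dots,\psi_k(v))$, with $\mathcal E(\Psi)=\sum_{i\le k}\lambda_i$.

**Partitions.** For a partition $T$ with $|T|$ cells, let $P_T$ replace a function by its $\mu$-average on each cell. Cells need not be connected. The weighted $k$-means objective is

$$\operatorname{cost}(X;T)=\|X-P_TX\|^2 .$$

A random partition defines a *mixed partition kernel* $K=\mathbb E[P_T]$, as in Vu and Watson [25]. It satisfies $0\preceq K\preceq I$ and $\operatorname{tr}K=\mathbb E|T|$. Its mean approximation error is $\mathbb E\|f-P_Tf\|^2=\langle f,(I-K)f\rangle$.

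## 4 Optimal Coarsening

We make only two assumptions.

- **(A1)** *Weights.* $\mu_v>0$ and $w_{uv}=w_{vu}\ge0$.
- **(A2)** *Budget.* $1\le k<n$ and $\lambda_{k+1}>0$.

(A1) covers $L=I-Z$ for every reversible Markov kernel $Z$, including symmetric doubly stochastic smoothers. (A2) says that the graph has at most $k$ components.

The quantity of interest is the best constant in the analogue of (1) for random partitions:

$$\tau_k=\inf\big\{t:\ I-\mathbb E[P_T]\preceq tL\ \text{ for some random }T\text{ with }|T|\le k\text{ always}\big\}.$$

We compare it with the spectral quantity

$$t_k=\max_{k<m\le n}\frac{m-k}{\lambda_1+\dots+\lambda_m}\ \le\ \frac1{\lambda_{k+1}} .$$

**Theorem 4.1** (Optimal coarsening). *Assume (A1)–(A2), and put $C_k=5000\log_2(2k)$.*

1. *We have $t_k\le\tau_k\le C_k\,t_k$. Moreover, for every $X:V\to\mathbb R^d$ one can find, in polynomial time, a partition with at most $k$ cells and $\operatorname{cost}(X;T)\le C_k\,t_k\,\mathcal E(X)$.*
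2. *For every $k\ge2$ there is a graph with $\tau_k\ge\dfrac{\ln k}{16\,\lambda_{k+1}}\ge\dfrac{\ln k}{16}\,t_k$.*
3. *For a connected graph, one can compute in polynomial time a mixture of $\lceil2n\ln n\rceil$ partitions, each with at most $k$ cells, such that $I-\mathbb E[P_T]\preceq4C_k\,t_k\,L$.*

Running times count real arithmetic and eigendecompositions as basic operations. The proof is in Appx. A.

The lower bound $t_k$ applies to every random subspace of dimension $k$. The theorem therefore identifies the worst-case price of piecewise constant functions as $\Theta(\log k)$. It also says that $k$-means on any vertex features, in any dimension, has optimal cost $O(\log(2k)\,\mathcal E(X)/\lambda_{k+1})$.

There is an immediate statistical consequence. Let $\mu\equiv1$, and observe $Y=f+\xi$ with centered noise of covariance $\sigma^2I$. The kernel $K$ from part 1 averages regressograms with $k$ cells, and

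$$\mathbb E\|KY-f\|^2\le\langle f,(I-K)f\rangle+\sigma^2\operatorname{tr}K\le C_k\frac{\mathcal E(f)}{\lambda_{k+1}}+\sigma^2k .$$

On every graph, this matches the worst-case risk of regression on $k$ eigenvectors, apart from the factor $C_k$ in the bias.

## 5 The Eigengap Heuristic

Spectral clustering runs $k$-means on $\Psi$. For this signal the logarithm in Thm. 4.1 is unnecessary.

**Theorem 5.1** (Clusterability of the embedding). *Under (A1)–(A2), one can find in polynomial time a partition with exactly $k$ cells such that*

$$\operatorname{cost}(\Psi;T)=\tfrac12\|\Pi-P_T\|_F^2\le6100\,\frac{\lambda_1+\dots+\lambda_k}{\lambda_{k+1}} .$$

The structure theorem of [18, 20] bounds the same type of error by $O(k\phi_k/\lambda_{k+1})$, with $\phi_k$ taken over partitions. Since $\lambda_k\le2\phi_k$, our bound is never larger by more than a constant. It can also be read directly from the spectrum.

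Because $\|\Psi\|^2=k$, a constant eigengap makes the relative error in Thm. 5.1 small. This is an average guarantee, and it permits a small fraction of the clusters to be lost. The next result controls all of them. For disjoint nonempty sets $S_1,\dots,S_k$, let $P_S$ project onto the span of their indicators.

**Theorem 5.2** (A constant eigengap suffices). *Assume (A1)–(A2) and $\varepsilon:=\lambda_k/\lambda_{k+1}\le10^{-7}$. There are disjoint nonempty sets $S_1,\dots,S_k$ with*

$$\|\Pi-P_S\|_{\rm op}^2\le200\,\varepsilon .$$

*For the normalized Laplacian, they can be chosen so that, in addition,*

$$\frac{w(S_i,V\setminus S_i)}{\mu(S_i)}\le260\,\frac{\lambda_k}{\sqrt{\lambda_{k+1}}}\qquad\text{for every }i .$$

The sets need not cover $V$, and Sect. 6 shows that this is unavoidable. Together, the two theorems give a guarantee for the standard algorithm.

**Corollary 5.3.** *In the setting of Thm. 5.2, let $\{A_1,\dots,A_k\}$ be any $\alpha$-approximate solution to weighted $k$-means on $\Psi$. Then*

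$$\frac1k\sum_{i=1}^k\min_j\frac{\mu(S_i\triangle A_j)}{\mu(S_i\cup A_j)}\le7\cdot10^4\,\alpha\,\frac{\lambda_k}{\lambda_{k+1}} .$$

These results are proved in Appx. B.

## 6 Examples

**Randomization is necessary.** Consider a star with $k$ leaves and unit weights and masses. Its eigenvalues are $0$, then $1$ with multiplicity $k-1$, then $k+1$. Hence $t_k=1/(2k)$. Merging the center with a uniformly random leaf gives $I-K=L/(2k)$, so $\tau_k=t_k$ and the lower bound in Thm. 4.1 is attained.

Any fixed partition with at most $k$ cells places some leaf in a cell of size at least two. The indicator of that leaf has energy $1$ and error at least $1/2$. A single partition therefore loses a factor $k$.

**The bound in Thm. 5.1 is attained.** Let $k\ge2$, and give the center of the star mass $M\le1$. The top eigenvalue becomes $1+k/M$. Its eigenvector $\psi_{k+1}$ is proportional to $-k/M$ at the center and $1$ at the leaves.

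A partition into $k$ cells merges one pair of vertices. Thus $I-P_T$ projects onto a unit vector $\zeta$, and both $\operatorname{cost}(\Psi;T)$ and $\|\Pi-P_T\|_{\rm op}^2$ equal $1-\langle\psi_{k+1},\zeta\rangle^2$. This is $1$ for a pair of leaves and

$$\frac{M(k-1)}{k(1+M)}\ \ge\ \frac12\cdot\frac{\lambda_1+\dots+\lambda_k}{\lambda_{k+1}}$$

for a pair containing the center. At $M=1$, every such partition has squared operator error at least $1/4$, although $\varepsilon=1/(k+1)$. So Thm. 5.2 must allow unassigned vertices.

**A ratio of two is insufficient.** On the hypercube $\{\pm1\}^d$ with $k=d+1$, we have $\lambda_{k+1}/\lambda_k=2$ and $\Psi_v=2^{-d/2}(1,v)$. By inequality (3) in Appx. A, every partition into $k$ cells has $\operatorname{cost}(\Psi;T)\ge k-1-2\ln k$. The relative error tends to one.

## 7 Discussion

The coarsening theorem controls squared error in $L^2(\mu)$. It does not bound the energy of $P_Tf$, and it does not produce connected cells. Some multilevel schemes require one or both properties. We do not know whether connectivity can be imposed at a cost depending only on $k$.

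We have not optimized the constants, and they are too large for numerical use. The smallest eigengap that forces cluster structure uniformly in $k$ remains unknown. Our results place it between $2$ and $10^7$.

## 8 Conclusion

Random partitions into $k$ cells match optimal $k$-dimensional approximation on every graph, up to a factor of order $\log k$ that cannot be improved. For the bottom eigenspace itself, no dependence on $k$ is needed. A sufficiently large constant ratio $\lambda_{k+1}/\lambda_k$ certifies $k$ clusters, and approximate $k$-means on the spectral embedding recovers them with small average error.

## A Proof of Theorem 4.1

We first establish a localization inequality and a rounding lemma. The three parts of the theorem then follow as Claims 1–3.

Throughout Appx. A.1–A.2, fix numbers $t>0$ and $q_1,\dots,q_n\ge0$ with

$$\sum_iq_i=k,\qquad 1-q_i\le t\lambda_i\quad\text{for all }i .\tag{2}$$

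Let $Q$ be the operator with $Q\psi_i=q_i\psi_i$, so that $I-Q\preceq tL$. Define

$$\Phi_v=\big(\sqrt{q_i}\,\psi_i(v)\big)_{i\le n},\qquad y_v=\mu_v|\Phi_v|^2 .$$

The *leverage scores* $y_v$ sum to $k$. We write $y(U)=\sum_{v\in U}y_v$.

### A.1 Localization

**Lemma A.1.** *Let $r:V\to[0,\infty)$ have support $U$. Let $\kappa$ be a positive semidefinite matrix on $U$ with nonnegative entries and unit diagonal, extended by zero. If $\sum_{v\in U}\kappa_{uv}y_v\le\theta$ for every $u\in U$, then*

$$(1-\theta)\|r\|^2\le t\sum_{\{u,v\}}w_{uv}\big[(r_u-r_v)^2+2r_ur_v(1-\kappa_{uv})\big].$$

*Proof.* Choose unit vectors $e_u$ with $e_u\cdot e_v=\kappa_{uv}$. Put $F_u=r_ue_u$ on $U$ and $F_u=0$ elsewhere. Then $\|F\|=\|r\|$, and the sum on the right is $\mathcal E(F)$. By Cauchy–Schwarz and the AM–GM inequality,

$$\begin{aligned}
\langle F,QF\rangle&=\sum_{u,v}\mu_u\mu_vr_ur_v\kappa_{uv}\,\Phi_u\cdot\Phi_v\\
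&\le\sum_{u,v}\kappa_{uv}\sqrt{\mu_ur_u^2y_v}\sqrt{\mu_vr_v^2y_u}
\le\sum_u\mu_ur_u^2\sum_v\kappa_{uv}y_v\le\theta\|r\|^2 .
\end{aligned}$$

Now use $\|F\|^2-\langle F,QF\rangle\le t\,\mathcal E(F)$. ∎

Fix $X:V\to\mathbb R^d$ and write $d_{uv}=|X_u-X_v|$. The *leverage radius* of $u$ is

$$\rho_u=\min\big\{R\ge0:\ y(\{v:d_{uv}\le R\})\ge\tfrac12\big\}.$$

The triangle inequality gives $|\rho_u-\rho_v|\le d_{uv}$. By minimality, $y(\{v:d_{uv}<\rho_u\})<1/2$. We will apply Lemma A.1 with a kernel whose bandwidth follows this radius.

**Lemma A.2.** *Let $r\ge0$ satisfy $|r_u-r_v|\le d_{uv}$, and let $\beta>0$. On the support of $r$, define*

$$\kappa_{uv}=\left(\frac{2r_ur_v}{r_u^2+r_v^2+d_{uv}^2}\right)^{\beta}.$$

*Then $\kappa$ is positive semidefinite with unit diagonal, and:*

1. *$\kappa_{uv}\le2^{-\beta/2}$ whenever $d_{uv}\ge r_u$;*
2. *$2r_ur_v(1-\kappa_{uv})\le2\beta d_{uv}^2$.*

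*Proof.* We have

$$\kappa_{uv}=\frac{(2r_ur_v)^\beta}{\Gamma(\beta)}\int_0^\infty s^{\beta-1}e^{-sr_u^2}\,e^{-sr_v^2}\,e^{-sd_{uv}^2}\,ds .$$

This is a mixture of diagonally rescaled Gaussian kernels, so it is positive semidefinite. If $d_{uv}\ge r_u$, the denominator is at least $2r_u^2+r_v^2\ge2\sqrt2\,r_ur_v$, which proves part 1. Finally, $\kappa_{uv}=(1+z)^{-\beta}\ge1-\beta z$, where

$$z=\frac{(r_u-r_v)^2+d_{uv}^2}{2r_ur_v}\le\frac{d_{uv}^2}{r_ur_v}.$$

This proves part 2. ∎

**Proposition A.3** (Leverage radius). *For every $X$,*

$$\|\rho\|^2\le(36+16\log_2k)\,t\,\mathcal E(X).$$

*Proof.* Apply Lemma A.2 with $r=\rho$ and $\beta=2\log_2(4k)$. Splitting the sum at $d_{uv}=\rho_u$ gives

$$\sum_v\kappa_{uv}y_v\le\tfrac12+k\,2^{-\beta/2}=\tfrac34 .$$

Lemma A.1 then yields $\|\rho\|^2\le4(1+2\beta)\,t\,\mathcal E(X)$. ∎

### A.2 Rounding

For a finite set of centers $\mathcal C\subset\mathbb R^d$, let

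$$D(\mathcal C)=\sum_v\mu_v\operatorname{dist}(X_v,\mathcal C)^2 .$$

The Voronoi partition of $\mathcal C$ has cost at most $D(\mathcal C)$. For $c\in\mathcal C$, let $R_c$ be the distance to the nearest other center, and put

$$U_c=\{v:|X_v-c|<R_c/2\}.$$

The sets $U_c$ are disjoint. If there is only one center, we take $U_c=V$.

**Lemma A.4.** *Suppose that $y(U_c)\ge1/2$ for all but at most one $c\in\mathcal C$. Then one can find $\mathcal C'\subseteq\mathcal C$ in polynomial time with $|\mathcal C'|\le k$ and*

$$D(\mathcal C')\le34\,D(\mathcal C)+64\,t\,\mathcal E(X).$$

*Proof.* We may assume $m:=|\mathcal C|-k\ge1$. Define

$$p_c=\min\{\tfrac12,\,(1-y(U_c))_+\}.$$

We have $p_c\ge1-y(U_c)$, except for at most one center where the shortfall is at most $1/2$. Since $\sum_cy(U_c)\le k$, it follows that $\sum_cp_c\ge m-1/2$.

*Bounding the deletion costs.* Let $f_c(v)=(R_c/2-|X_v-c|)_+$, which has support $U_c$. Lemma A.1 with $\kappa\equiv1$ gives

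$$p_c\|f_c\|^2\le t\,\mathcal E(f_c).$$

Each $f_c$ is $1$-Lipschitz as a function of $X_v$. If $u\in U_c$ and $v\in U_{c'}$ with $c\ne c'$, then

$$f_c(u)+f_{c'}(v)\le|c-c'|-|X_u-c|-|X_v-c'|\le d_{uv}.$$

Thus $\sum_c(f_c(u)-f_c(v))^2\le d_{uv}^2$ for all $u,v$, and $\sum_c\mathcal E(f_c)\le\mathcal E(X)$.

Let $V_c$ be the Voronoi cell of $c$, and put $a_c=\mu(V_c)R_c^2$. From $R_c/2\le f_c(v)+|X_v-c|$ we obtain

$$a_c\le8\|f_c\|^2+8\sum_{v\in V_c}\mu_v|X_v-c|^2 .$$

Therefore

$$\sum_cp_ca_c\le8\,t\,\mathcal E(X)+4\,D(\mathcal C).$$

*Choosing the deletions.* Join each center to its nearest other center, breaking ties by a fixed order on unordered pairs. The resulting undirected graph is a forest, because the last edge of a cycle in the order by length and ties would be chosen by neither endpoint. Color the forest with two colors.

In one color class, the numbers $2p_c\in[0,1]$ sum to at least $m-1/2$. This class has at least $m$ members. Sorting its costs as $a_{(1)}\le a_{(2)}\le\cdots$, we get

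$$\sum_c2p_ca_c\ge a_{(1)}+\dots+a_{(m-1)}+\tfrac12a_{(m)}\ge\tfrac12\sum_{i\le m}a_{(i)} .$$

Delete these $m$ centers. The nearest neighbor of each has the other color and survives. Hence

$$D(\mathcal C')\le2D(\mathcal C)+2\sum_{i\le m}a_{(i)}\le2D(\mathcal C)+8\sum_cp_ca_c ,$$

which gives the result. ∎

The initial centers come from *filtering*. Visit the vertices in order of increasing $\rho_u$, and add $X_u$ to $\mathcal C$ unless an existing center lies within distance $2\rho_u$. At the end, $\operatorname{dist}(X_u,\mathcal C)\le2\rho_u$ for every $u$. An added center $c=X_u$ is at distance greater than $2\rho_u$ from all other centers, whether they came earlier or later. Consequently $y(U_c)\ge1/2$.

### A.3 The three claims

**Claim 1.** *We have $t_k\le\tau_k\le C_kt_k$. For each $X$, a partition with at most $k$ cells and cost at most $C_kt_k\mathcal E(X)$ can be found in polynomial time.*

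*Proof.* Suppose $I-K\preceq tL$ for a mixture $K$ of partitions with at most $k$ cells. Testing against $\psi_1,\dots,\psi_m$ and using $\operatorname{tr}K\le k$ gives $m-k\le t\sum_{i\le m}\lambda_i$. Thus $\tau_k\ge t_k$.

For the upper bound, take $t=t_k$ and $q_i=(1-t_k\lambda_i)_+$. By the definition of $t_k$,

$$\sum_iq_i=\max_{m\le n}\Big(m-t_k\sum_{i\le m}\lambda_i\Big)=k ,$$

so (2) holds. Filtering from the empty set gives $D(\mathcal C)\le4\|\rho\|^2$. Prop. A.3 and Lemma A.4 then produce a partition with at most $k$ cells and

$$\operatorname{cost}(X;T)\le\big[136(36+16\log_2k)+64\big]\,t_k\,\mathcal E(X)\le C_kt_k\mathcal E(X).$$

Every positive semidefinite operator $M$ on $L^2(\mu)$ can be written as $\sum_jx_j\otimes x_j$. For $X=(x_j)_j$, we have $\operatorname{tr}(M(I-P_T))=\operatorname{cost}(X;T)$ and $\operatorname{tr}(ML)=\mathcal E(X)$. Hence

$$\max_{M\succeq0,\ \operatorname{tr}M=1}\ \min_{|T|\le k}\ \operatorname{tr}\big(M(I-P_T-C_kt_kL)\big)\le0 .$$

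Replace $T$ by a distribution over partitions. The payoff is then bilinear on a product of compact convex sets, so the maximum and minimum may be exchanged [23]. This gives a distribution with $I-\mathbb E[P_T]\preceq C_kt_kL$. ∎

**Claim 2.** *For every $k\ge2$, some graph has $\tau_k\lambda_{k+1}\ge(\ln k)/16$.*

*Proof.* Take the hypercube $\{\pm1\}^d$ with unit weights and masses. The eigenvalue $2j$ has multiplicity $\binom dj$, and the signal $X_v=v$ has energy $2d\,2^d$.

Suppose a cell contains a fraction $p$ of the vertices and has centroid $c$. Jensen's inequality gives

$$e^{|c|^2}\le\frac1p\,2^{-d}\sum_ve^{c\cdot v}\le\frac1p\,e^{|c|^2/2},$$

so $|c|^2\le2\ln(1/p)$. Summing over at most $k$ cells yields $\|P_TX\|^2\le2^d\cdot2\ln k$. Equivalently,

$$\operatorname{cost}(X;T)\ge2^d(d-2\ln k).\tag{3}$$

Choose $d=\lceil4\ln k\rceil\le6\ln k$. Then $2^d>k$, and (3) gives $\tau_k\ge1/4$. By the entropy bound for binomial sums,

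$$\sum_{j\le d/32}\binom dj\le e^{0.14\,d}\le k .$$

Thus $\lambda_{k+1}\ge d/16\ge(\ln k)/4$. ∎

**Claim 3.** *For a connected graph, a mixture of $B=\lceil2n\ln n\rceil$ partitions with $I-\mathbb E[P_T]\preceq4C_kt_kL$ can be found in polynomial time.*

*Proof.* We use matrix multiplicative weights [12] with the step sizes of [5]. On the orthogonal complement of the constants, define

$$A_T=(C_kt_k)^{-1}L^{-1/2}(I-P_T)L^{-1/2}.$$

This operator is positive semidefinite, and it is nonzero because $k<n$. Given $W\succeq0$, apply Claim 1 to a factorization of $L^{-1/2}WL^{-1/2}$. It returns $T$ with $\operatorname{tr}(WA_T)\le\operatorname{tr}W$.

Start from $H_0=0$. At step $b$, obtain $T_b$ from $W=e^{H_{b-1}}$ and set

$$\alpha_b=1/\|A_{T_b}\|_{\rm op},\qquad H_b=H_{b-1}+\alpha_bA_{T_b}.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{H+A}\le\operatorname{tr}(e^He^A)$ for self-adjoint $H,A$ [14]. Also, $e^A\preceq I+2A$ for $0\preceq A\preceq I$. Hence $\operatorname{tr}e^{H_b}\le(1+2\alpha_b)\operatorname{tr}e^{H_{b-1}}$, and

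$$\|H_B\|_{\rm op}\le\ln n+2\sum_b\alpha_b .$$

Each step adds at least one to the trace of $H_b$, so $\|H_B\|_{\rm op}\ge B/n\ge2\ln n$. It follows that $\|H_B\|_{\rm op}\le4\sum_b\alpha_b$. Choosing $T_b$ with probability proportional to $\alpha_b$ proves the claim. ∎

## B Proofs for Section 5

### B.1 Clusterability of the embedding

*Proof of Thm. 5.1.* In (2), take $Q=\Pi$ and $t=1/\lambda_{k+1}$. Let $X=\Psi$, and define

$$r_u=\min\{\rho_u,|\Psi_u|\}.$$

Then $|r_u-r_v|\le d_{uv}$. On the support of $r$, let $\chi_{uv}$ be the cosine of the angle between $\Psi_u$ and $\Psi_v$. Orthonormality of the eigenvectors means that $\sum_v\mu_v\Psi_v\Psi_v^\top=I_k$. Therefore

$$\sum_vy_v\chi_{uv}^2\le1 .$$

Let $\kappa$ be the kernel of Lemma A.2 with $\beta=4$, and set $\kappa'_{uv}=\kappa_{uv}\chi_{uv}^2$. As an entrywise product of positive semidefinite matrices, $\kappa'$ is positive semidefinite. It has nonnegative entries and unit diagonal. Splitting the sum at $d_{uv}=r_u$ gives

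$$\sum_v\kappa'_{uv}y_v\le\tfrac12+\tfrac14\sum_vy_v\chi_{uv}^2\le\tfrac34 .$$

Moreover,

$$2r_ur_v(1-\chi_{uv}^2)\le4|\Psi_u||\Psi_v|(1-\chi_{uv})\le2d_{uv}^2 .$$

Since $1-\kappa'\le(1-\kappa)+(1-\chi^2)$, the bracket in Lemma A.1 is at most $(1+8+2)d_{uv}^2$. We conclude that

$$\|r\|^2\le44\,t\,\mathcal E(\Psi).$$

Run the filtering procedure starting from $\mathcal C=\{0\}$. Then $\operatorname{dist}(\Psi_u,\mathcal C)\le2r_u$ for every $u$, and only the origin can violate $y(U_c)\ge1/2$. Lemma A.4 gives a partition of cost at most

$$(34\cdot176+64)\,t\,\mathcal E(\Psi)\le6100\,t\,\mathcal E(\Psi).$$

Refining it to exactly $k$ cells does not increase the cost. Finally,

$$\operatorname{cost}(\Psi;T)=k-\operatorname{tr}(\Pi P_T)=\tfrac12\|\Pi-P_T\|_F^2 .\qquad∎$$

### B.2 Finding all $k$ clusters

If $\lambda_k=0$, the connected components satisfy Thm. 5.2. Otherwise, set

$$s=\frac{\ln(1/\varepsilon)}{\lambda_{k+1}},\qquad Z=e^{-sL},\qquad \eta=s\lambda_k=\varepsilon\ln(1/\varepsilon),\qquad\delta=\frac1{80}.$$

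The assumption $\varepsilon\le10^{-7}$ gives $\sqrt{32\eta}\le\delta$.

The heat kernel $Z$ is self-adjoint, preserves nonnegativity, and fixes constants. For $\lambda\ge\lambda_{k+1}$, we have $\lambda e^{-2s\lambda}\le\lambda_{k+1}\varepsilon^2\le\lambda_k$. Hence

$$\mathcal E(Zf)\le\lambda_k\|f\|^2\quad\text{for all }f .\tag{4}$$

Let $z_{uv}=\langle\mathbf 1_u,Z\mathbf 1_v\rangle\ge0$, so that $\sum_vz_{uv}=\mu_u$. Define

$$\mathcal D(f)=\langle f,(I-Z)f\rangle=\sum_{\{u,v\}}z_{uv}(f_u-f_v)^2\le s\,\mathcal E(f),\qquad\partial A=\mathcal D(\mathbf 1_A).$$

Call a nonempty set $A$ *$a$-sparse* if $\partial A\le a\,\mu(A)$. For $f\ge0$, Cauchy–Schwarz gives the usual level set estimates:

$$\int_0^\infty\mu\{f^2>x\}\,dx=\|f\|^2,\qquad\int_0^\infty\partial\{f^2>x\}\,dx=\sum_{\{u,v\}}z_{uv}|f_u^2-f_v^2|\le\sqrt{2\mathcal D(f)}\,\|f\| .\tag{5}$$

**Lemma B.1** (Repair). *If there are $m$ disjoint $\frac14$-sparse sets, then there are $m$ disjoint $\delta$-sparse sets.*

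*Proof.* For each given set $A$, let $f_A=(Z\mathbf 1_A-\frac12)_+$. These functions have disjoint supports, because $\sum_AZ\mathbf 1_A\le1$. Also,

$$\langle f_A,\mathbf 1_A\rangle\ge\tfrac12\mu(A)-\partial A\ge\tfrac14\mu(A),$$

so $\|f_A\|^2\ge\mu(A)/16$. By (4), $\mathcal D(f_A)\le\eta\,\mu(A)\le16\eta\|f_A\|^2$. By (5), some level set of $f_A$ is $\sqrt{32\eta}$-sparse. ∎

**Lemma B.2** (Enlargement). *If $0\le m<k$ and there are $m$ disjoint $\delta$-sparse sets, then there are $m+1$ disjoint $\frac14$-sparse sets.*

*Proof.* Call the sets $A_1,\dots,A_m$. Choose a unit vector $g$ in the range of $\Pi$ that is orthogonal to all their indicators. Then $\mathcal D(g_+)+\mathcal D(g_-)\le\mathcal D(g)\le\eta$.

Let $B$ range over the level sets $\{g_+^2>x\}$ and $\{g_-^2>x\}$. Write $\int$ for integration over $x>0$ followed by summation over the two signs. From (5) and Cauchy–Schwarz,

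$$\int\mu(B)=1,\qquad\int\partial B\le\sqrt{2\eta}\le\delta/4 .$$

Relative to $B$, call $A_i$ *light* if $\mu(A_i\cap B)\le0.1\,\mu(A_i)$, *full* if $\mu(A_i\cap B)\ge0.9\,\mu(A_i)$, and *split* otherwise.

Suppose that some $A_i$ is split by some $B$, and that the $z$-weight between its two parts is at most $\mu(A_i)/80$. Each part then has boundary at most $\mu(A_i)/40$ and mass at least $\mu(A_i)/10$. Replacing $A_i$ by its two parts finishes the proof. We may therefore assume that, for every $B$,

$$\sum_{A_i\text{ split}}\mu(A_i)\le80\,\partial B .$$

Next suppose that $A_i$ is full at level $x$. Since $g$ has mean zero on $A_i$, its integral over $A_i\setminus B$ has absolute value at least $0.9\sqrt x\,\mu(A_i)$. That set has mass at most $0.1\,\mu(A_i)$. Applying Cauchy–Schwarz there, and adding the contribution of $A_i\cap B$, gives

$$\|g\mathbf 1_{A_i}\|^2\ge(8.1+0.9)\,x\,\mu(A_i).$$

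A given $A_i$ can be full for only one sign. Hence $\int\sum_{A_i\text{ full}}\mu(A_i)\le1/9$, and

$$\int\sum_{A_i\text{ not light}}\mu(A_i)\le\tfrac19+20\delta<\tfrac12 .$$

Obtain $B'$ from $B$ by removing every $A_i$ that is not light. Then

$$\int\mu(B')\ge\tfrac12,\qquad\int\partial B'\le\tfrac\delta4+\tfrac\delta2\le\delta .$$

So some $B'$ is $2\delta$-sparse. Take this set together with the sets $A_i\setminus B'$. Only light sets change, and for those

$$\partial(A_i\setminus B')\le\partial A_i+\mu(A_i\cap B')\le\frac{\delta+0.1}{0.9}\,\mu(A_i\setminus B')\le\tfrac14\,\mu(A_i\setminus B').\qquad∎$$

*Proof of Thm. 5.2.* Starting from the empty family, alternate Lemmas B.2 and B.1. This gives disjoint $\delta$-sparse sets $A_1,\dots,A_k$. Put

$$m_i=\mu(A_i),\qquad f_i=(2Z\mathbf 1_{A_i}-1)_+ .$$

The functions $f_i$ take values in $[0,1]$ and have disjoint supports. Since $f_i\le Z\mathbf 1_{A_i}$, we have $\langle f_i,\mathbf 1\rangle\le m_i$. Also, $\langle1-f_i,\mathbf 1_{A_i}\rangle\le2\,\partial A_i\le m_i/40$. Together with (4), this implies

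$$\|f_i\|^2\ge0.95\,m_i,\qquad\mu\{f_i>\tfrac12\}\ge0.95\,m_i,\qquad\mathcal E(f_i)\le4\lambda_km_i .\tag{6}$$

Each edge meets at most two of the supports. Thus, for all real $a_1,\dots,a_k$,

$$\mathcal E\Big(\sum_ia_if_i\Big)\le8\lambda_k\sum_ia_i^2m_i\le10\lambda_k\Big\|\sum_ia_if_i\Big\|^2 .\tag{7}$$

*Each $f_i$ is nearly two-valued.* Let $g$ be a unit vector orthogonal to all the $f_i$. By counting dimensions, some unit vector $F+ag$, with $F$ in their span, is orthogonal to the range of $\Pi$. By (7) and Cauchy–Schwarz,

$$\lambda_{k+1}\le\mathcal E(F+ag)\le\Big(\sqrt{10\lambda_k}\,\|F\|+|a|\sqrt{\mathcal E(g)}\Big)^2\le10\lambda_k+\mathcal E(g).$$

So every $g$ orthogonal to all the $f_i$ satisfies $\|g\|^2\le2\mathcal E(g)/\lambda_{k+1}$.

Define

$$\gamma_i=\frac{\langle\min\{2f_i,1\},f_i\rangle}{\|f_i\|^2}\in[1,1.06],\qquad\varphi_i(x)=\min\{2x,1\}-\gamma_ix .$$

The function $\varphi_i(f_i)$ is orthogonal to every $f_j$, and $\varphi_i$ is $1.06$-Lipschitz. Therefore

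$$\|\varphi_i(f_i)\|^2\le2\cdot1.06^2\cdot4\,\varepsilon m_i\le9\,\varepsilon m_i .\tag{8}$$

*The operator bound.* Choose any $\theta_i\in[1/4,1/2]$, and let $S_i=\{f_i>\theta_i\}$. For $x\in[0,1]$,

$$|\mathbf 1\{x>\theta_i\}-\gamma_ix|\le3.2\,|\varphi_i(x)| .$$

Indeed, the ratio of the two absolute values is at most $1.06/0.94$ for $0<x\le\theta_i$. It is at most $0.75/0.235$ for $\theta_i<x\le1/2$. For $x>1/2$ they are equal.

Let $F=\sum_ia_i\mathbf 1_{S_i}$, $G=\sum_ia_i\gamma_if_i$ and $N=\sum_ia_i^2m_i$. By (8) and disjointness of supports, $\|F-G\|\le9.6\sqrt{\varepsilon N}$. By (1) and (7), $\|(I-\Pi)G\|\le3\sqrt{\varepsilon N}$. By (6), $\|F\|^2\ge0.95N$. Hence

$$\|(I-\Pi)F\|^2\le200\,\varepsilon\,\|F\|^2 .$$

Orthogonal projections of equal rank satisfy $\|\Pi-P_S\|_{\rm op}=\|(I-\Pi)P_S\|_{\rm op}$, which proves the first assertion.

*The conductance bound.* Suppose that $\mu$ is the degree. Let $\bar f_i$ be $f_i$ clipped to $[1/4,1/2]$. For $\theta_i$ uniform on that interval,

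$$\mathbb E\,w(S_i,V\setminus S_i)=4\sum_{\{u,v\}}w_{uv}|\bar f_i(u)-\bar f_i(v)| .$$

On $M_i=\{1/8<f_i<5/8\}$ we have $\varphi_i(f_i)\ge1/9$. So (8) gives $\mu(M_i)\le729\,\varepsilon m_i$. By Cauchy–Schwarz, the edges meeting $M_i$ contribute at most

$$\sqrt{\mu(M_i)\,\mathcal E(f_i)}\le54\,m_i\,\lambda_k/\sqrt{\lambda_{k+1}}$$

to the sum.

Any other contributing edge has $|f_i(u)-f_i(v)|\ge1/2$ and $|\bar f_i(u)-\bar f_i(v)|=1/4$. These edges contribute at most $\mathcal E(f_i)\le4\lambda_km_i$. Since $\lambda_{k+1}\le2$, some choice of $\theta_i$ gives

$$w(S_i,V\setminus S_i)\le4(54+4\sqrt2)\,m_i\frac{\lambda_k}{\sqrt{\lambda_{k+1}}}\le260\,\mu(S_i)\frac{\lambda_k}{\sqrt{\lambda_{k+1}}} .\qquad∎$$

### B.3 Recovery by $k$-means

*Proof of Cor. 5.3.* Let $T=\{A_1,\dots,A_k\}$ be the approximate solution, and put $\Delta=\frac12\|P_T-P_S\|_F^2$. The operator $\Pi-P_S$ has rank at most $2k$, so Thms. 5.1 and 5.2 give

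$$\Delta\le\|P_T-\Pi\|_F^2+\|\Pi-P_S\|_F^2\le(12200\,\alpha+400)\,k\varepsilon .$$

Write

$$p_{ij}=\frac{\mu(S_i\cap A_j)}{\mu(S_i)},\qquad p'_{ij}=\frac{\mu(S_i\cap A_j)}{\mu(A_j)} .$$

Then $\sum_{i,j}p_{ij}p'_{ij}=\operatorname{tr}(P_SP_T)=k-\Delta$. Also, $\sum_jp_{ij}=1$ and $\sum_{i,j}(p'_{ij})^2\le k$. By AM–GM, $\sum_{i,j}p_{ij}^2\ge k-2\Delta$.

Let $j(i)$ maximize $p_{ij}$. Since $p_{ij(i)}\ge\sum_jp_{ij}^2$, we get $\sum_i(1-p_{ij(i)})\le2\Delta$. Since $\sum_jp_{ij}p'_{ij}\le p'_{ij(i)}+1-p_{ij(i)}$, we also get $\sum_i(1-p'_{ij(i)})\le3\Delta$. Finally,

$$\frac{\mu(S_i\triangle A_j)}{\mu(S_i\cup A_j)}\le(1-p_{ij})+(1-p'_{ij}).$$

The sum in the corollary is therefore at most $5\Delta\le7\cdot10^4\,\alpha k\varepsilon$. ∎

## C Related Works

Table 1 compares guarantees that derive sets of small conductance from the spectrum of the normalized Laplacian. The results that need no gap apply more widely than Thm. 5.2. Once a constant gap is present, Thm. 5.2 removes their dependence on $k$. Compared with the gap theorem of [11], it uses consecutive eigenvalues, replaces $\log^2k$ by a constant, and loses no clusters.

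**Table 1.** Disjoint sets obtained from spectral information.

| Work | Gap required | Number of sets | Conductance of each set |
|---|---|---|---|
| Lee et al. [11] | none | $k$ | $O(k^2\sqrt{\lambda_k})$ |
| Lee et al. [11], Louis et al. [15] | none | $\Omega(k)$ | $O(\sqrt{\lambda_k\log k})$ |
| Lee et al. [11] | $\lambda_{(1+\delta)k}\ge C_\delta\lambda_k\log^2k$ | $(1-O(\delta))k$ | $O_\delta(\sqrt{\lambda_k})$ |
| Kwok et al. [10] | none | $k$ | $O(k^7\lambda_k/\sqrt{\lambda_{k+1}})$ |
| **Thm. 5.2** | $\lambda_{k+1}\ge C\lambda_k$ | $k$ | $O(\lambda_k/\sqrt{\lambda_{k+1}})$ |
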